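# Estimating AI-Modified Content from Dependent Words: A Sharp Bias Law for the Mixture MLE under $k$-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2024) estimate the fraction $\alpha$ of AI-modified text in a corpus by maximum likelihood, treating word occurrences as independent. Their error guarantee requires the likelihood to be exactly right. We determine how far independence can be weakened. Suppose that documents are i.i.d., that human and AI word frequencies are known exactly, and that within each source the words are only $k$-wise independent. For every fixed $\alpha\in(0,1)$, we prove that the worst-case limiting bias of the estimator, over all vocabularies and frequencies, is

$$\exp\big(-\gamma k^{1/3}+O(\log k)\big),\qquad \gamma=3(\pi^2/16)^{1/3}\approx 2.55,$$

as $k\to\infty$. An $n^{-1/2}$ guarantee for $n$ documents therefore has a sharp threshold at $k\sim\frac{2}{27\pi^2}\log^3 n$. The lower bound holds even if the AI words are fully independent and the human distribution is pointwise within a factor of two of its product approximation. Two neighboring tasks behave differently. On a purely human corpus, the worst-case limiting estimate is $\exp(-k^{1-o(1)})$. For individual documents, $k$-wise independence can raise the error of the best possible detector by $\Omega(1/k)$.

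## 1 Introduction

Claims about how much writing involves large language models (LLMs) now often rest on corpus-level statistics. An influential method is the *distributional GPT quantification* of Liang et al. (2024). It records how often each word occurs in human and AI reference texts, multiplies these probabilities to score whole documents, and fits the weight of a two-component mixture. Its authors report that this maximum likelihood estimator (MLE) is more stable than counting the verdicts of a detector.

There is a gap between this method and its theory. Theorem I.1 of Liang et al. gives an error of order $n^{-1/2}$ when the two document distributions are known. The implemented estimator replaces them by products over words. If words are dependent, it can converge to the wrong fraction even with perfect frequency tables. Liang et al. list this approximation among their sources of error but do not bound it.

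We ask how much independence their guarantee needs. We measure this by *$k$-wise independence*: within each source, any $k$ words occur independently, and larger sets of words are unconstrained. Throughout, documents are i.i.d., word frequencies are exact, and $k$ is large.

**Our contributions** are the following.

1. We extend the finite-sample guarantee to $k$-wise independent words, with an error floor of $k^{O(1)}e^{-\gamma k^{1/3}}$ (Theorem 1). The floor does not depend on the vocabulary size, the word frequencies, or $\alpha$.
2. For each fixed $\alpha\in(0,1)$, we construct corpora on which the MLE attains this floor up to a polynomial in $k$ (Theorem 2). Neither the exponent $1/3$ nor the constant $\gamma$ can be improved.
3. We locate the signal strength at which the MLE is most fragile, and compare estimation with false alarms and instance-level detection (Theorems 4–6).

> **Box 1: Findings at a Glance** (exact frequencies, $k$-wise independent words, $k\to\infty$)
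>
> 1. **Cube-root law.** For fixed $\alpha\in(0,1)$, the MLE's worst-case bias falls to $\varepsilon$ at $k\sim\frac{16}{27\pi^2}\log^3(1/\varepsilon)$ (§4.2).
> 2. **Separation effect.** The bias exponent is smallest when the separation $h$ between the sources is about $(\pi^2k/16)^{1/3}$ (§4.3).
> 3. **Placebo effect.** At $\alpha=0$, the worst-case bias lies between $2^{-k-1}$ and $e^{-ck/\log^2k}$ (§4.3).
> 4. **Detection gap.** The best instance-level detector can lose $\Omega(1/k)$ in accuracy relative to the product model (§4.4).

## 2 Related Work

**Measuring LLM use.** The word-occurrence model of Liang et al. (2024) remains in use; Wu and Yao (2026), for example, examine its sensitivity to the choice of reference corpus. Holzwarth et al. (2026) instead use excess frequencies of marker words. Li et al. (2025) study optimal proportion estimation when the text carries a watermark. Sadasivan et al. (2023) and Chakraborty et al. (2023) relate detection to the total variation distance between human and AI text. Our question concerns the error that remains in the MLE when the reference frequencies are correct.

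**Misspecified mixture likelihoods.** The estimator is the label-shift MLE of Saerens et al. (2002) applied to a naive Bayes classifier. Garg et al. (2020) prove consistency for calibrated classifiers under an identifiability condition. Under a regularity condition, they also bound the bias by the calibration error divided by the curvature of the likelihood. This is the closest statistical result we know, and it takes both quantities as inputs. Domingos and Pazzani (1997) explain why naive Bayes can classify well despite dependence. We bound the bias directly from the order of independence and give a matching construction.

**Limited independence.** Benjamini et al. (2012) show that $k$-wise independence controls the majority function to within $k^{-1/2}$, and that this is tight up to a logarithmic factor. Diakonikolas et al. (2010) extend the upper bound, up to logarithms, to all halfspaces on the uniform cube. Kane et al. (2010) treat smooth functions of sums by Fourier mollification. The closest precursor of our upper bound is Lemma 4.1 of Gopalan et al. (2015). For a product of variables in the unit disk with total variance $V$, it gives error $e^{O(k)}(V/k)^{\Omega(k)}$. Determining $\gamma$ requires the exact frequency at which such control ends, which these unspecified constants do not provide. We know of no earlier determination of the MLE's worst-case bias under $k$-wise independence.

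**Analytic tools.** Our resolvent argument is modeled on the bounds for Stieltjes transforms in the moment problem (Akhiezer, 1965) and on the decay estimates of Combes and Thomas (1973). We also use a window of the type introduced by Ingham (1934), a weighted polynomial inequality of the type of Mhaskar and Saff (1985), and the standard likelihood-ratio argument for misspecified convex models (see Kleijn and van der Vaart, 2006). We prove the versions we need.

## 3 Method

### 3.1 Notation & Problem Statement

A document is a vector $x\in\{0,1\}^d$ recording which of $d$ words occur. Let $p,q\in(0,1)^d$, with $p\ne q$, be the human and AI occurrence probabilities. Let $P_0,Q_0$ be the corresponding product distributions.

A **$k$-wise instance** consists of $d,p,q$ and distributions $P,Q$ that agree with $P_0,Q_0$, respectively, on every set of at most $k$ coordinates. Equivalently, each polynomial of degree at most $k$ has the same mean under $P$ as under $P_0$, and the same mean under $Q$ as under $Q_0$.

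The corpus $x_1,\dots,x_n$ is i.i.d. from $(1-\alpha)P+\alpha Q$. An unsubscripted $\mathbb E$ refers to this law. The estimator of Liang et al. is any maximizer

$$\hat\alpha_n\in\arg\max_{a\in[0,1]}\sum_{i=1}^n\log M_a(x_i),\qquad M_a=(1-a)P_0+aQ_0 .$$

Write $\ell=\log(Q_0/P_0)=\sum_t\ell_t$, where $\ell_t$ depends only on word $t$. For $k\ge2$, the score $\ell$ has positive variance under $P$ and under $Q$. Hence $L(a)=\mathbb E\log M_a$ is strictly concave, and $\hat\alpha_n$ converges almost surely to its maximizer $\bar\alpha$. We study

$$B_k(\alpha)=\sup_{k\text{-wise instances}}|\bar\alpha-\alpha| .$$

The **separation** of an instance is the sum of the squared Hellinger distances of its words:

$$h=\sum_th_t,\qquad h_t=1-\sqrt{p_tq_t}-\sqrt{(1-p_t)(1-q_t)} .$$

Put $\underline h=\min(h,1)$ and $\rho=\sum_x\sqrt{P_0Q_0}=\prod_t(1-h_t)$, so that $1-h\le\rho\le e^{-h}$. Finally, let

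$$\Lambda_k(h)=h+\frac\pi2\sqrt{\frac kh} .$$

This function is minimized at $h_*=(\pi^2k/16)^{1/3}$, where it equals $\gamma k^{1/3}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_\alpha>0$ may depend on $\alpha$.

### 3.2 Overview of the Analysis

For $a\in(0,1)$, put $v=a(1-a)$ and $b=\log\frac a{1-a}$. With $\phi(u)=1/(1+e^{-u})$, the model's posterior probability of AI authorship is

$$r_a=aQ_0/M_a=\phi(\ell+b),\qquad\text{and}\qquad vL'(a)=\mathbb E\,r_a-a. \tag{1}$$

The bias is thus governed by how far dependence can move the mean of a sigmoid of $\ell$. Informally, three facts determine the answer.

1. $k$-wise independence controls oscillations $e^{i\xi\ell}$ up to frequency $\xi\approx\frac12\sqrt{k/h}$, and in the worst case no further.
2. The sigmoid has poles at distance $\pi$ from the real axis, so it responds to frequency $\xi$ with amplitude about $e^{-\pi\xi}$.
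3. Only ambiguous documents contribute, and their probability is at most about $e^{-h}$.

The resulting product is $e^{-\Lambda_k(h)}$. Appendices A and B prove the upper bounds, and Appendix C gives the constructions.

## 4 Results

### 4.1 A Guarantee for Dependent Words

**Theorem 1.** *There are absolute constants $C,k_0$ such that the following holds for all $k\ge k_0$. For every $k$-wise instance, $\alpha\in[0,1]$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat\alpha_n-\alpha|\le\max\left\{k^Ce^{-\gamma k^{1/3}},\ \sqrt{\frac{8\log(2/\delta)}{n\,\underline h}}\right\}.$$

For comparison, the bound of Liang et al. for $P=P_0$ and $Q=Q_0$ is $\frac1{\kappa\alpha(1-\alpha)}\sqrt{2\log(2/\delta)/n}$. It assumes $(P_0-Q_0)^2/\max(P_0,Q_0)^2\ge\kappa>0$ at every document. Multiplying this assumption by $\max(P_0,Q_0)$ and summing gives $\kappa\le8(1-\rho)\le8\underline h$. So our second term is at most $\sqrt2$ times their bound. It also stays finite when $\alpha\in\{0,1\}$ or when some document is perfectly ambiguous.

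### 4.2 A Matching Lower Bound

**Theorem 2.** *Fix $\alpha\in(0,1)$. For all sufficiently large $k$, there is a $k$-wise instance with $d=2k^2$, $h=h_*$, $Q=Q_0$ and $\frac12P_0\le P\le\frac32P_0$ such that*

$$\bar\alpha-\alpha>\varepsilon:=c_\alpha k^{-1/6}e^{-\gamma k^{1/3}} .$$

*Moreover, for every $n$, we have $\hat\alpha_n>\alpha+\varepsilon$ with probability at least $1-e^{-2n\varepsilon^2}$.*

**Corollary 3.** *Fix $\alpha\in(0,1)$.*

*(a) As $k\to\infty$, $B_k(\alpha)=\exp(-\gamma k^{1/3}+O(\log k))$. As $\varepsilon\to0$, the least $k$ with $B_k(\alpha)\le\varepsilon$ is $(1+o(1))\frac{16}{27\pi^2}\log^3(1/\varepsilon)$.*

*(b) Let $k=\lfloor\lambda\log^3n\rfloor$ for a fixed $\lambda>0$. If $\lambda>\frac2{27\pi^2}$, then for large $n$ Theorem 1 holds with its second term alone. If $\lambda<\frac2{27\pi^2}$, there is a sequence of $k$-wise instances with $h\ge1$ along which $\sqrt n(\hat\alpha_n-\alpha)\to\infty$ in probability.*

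*Proof.* For (a), let $n\to\infty$ in Theorem 1, apply Theorem 2, and use $\gamma^3=27\pi^2/16$. For (b), the floors in both theorems equal $n^{-\gamma\lambda^{1/3}+o(1)}$, and $\gamma\lambda^{1/3}=\frac12$ exactly at $\lambda=\frac2{27\pi^2}$. ∎

### 4.3 Factors That Govern the Bias

**Separation effect.** With a weak signal, the posterior is close to a polynomial of low degree. With a strong signal, few documents are ambiguous. The estimator is most fragile in between. Let $B_k(\alpha,h)$ be the worst-case bias among $k$-wise instances with separation $h$.

**Theorem 4.** *Fix $\alpha\in(0,1)$. As $k\to\infty$, uniformly over $1\le h\le k/\log^3k$,*

$$\log\frac1{B_k(\alpha,h)}=(1+o(1))\left(h+\frac\pi2\sqrt{\frac kh}\right).$$

**Placebo effect.** A natural check is to run the estimator on text that predates LLMs. This check is much less sensitive to dependence than the estimate it is meant to support.

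**Theorem 5.** *For all sufficiently large $k$, we have $2^{-k-1}\le B_k(0)\le\exp(-ck/\log^2k)$.*

In particular, the sources of Theorem 2 pass the placebo check with a limiting error far below their bias at $\alpha$. This supports the practice, followed by Liang et al., of validating at several positive fractions.

### 4.4 Comparison to Instance-Level Detection

With equally likely sources, the least error of any detector is $\operatorname{err}(P,Q)=\frac12\sum_x\min(P,Q)$. This covers randomized detectors that know $P$ and $Q$.

**Theorem 6.** *For all sufficiently large $k$, there is a $k$-wise instance with $h=1$ such that*

$$\operatorname{err}(P,Q)\ge\operatorname{err}(P_0,Q_0)+c/k .$$

To guarantee the product model's detection accuracy to within $\varepsilon$, one therefore needs $k=\Omega(1/\varepsilon)$, whatever the detector. To guarantee its limiting corpus estimate to within $\varepsilon$, $k=O(\log^3(1/\varepsilon))$ suffices.

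## 5 Discussion

The guarantee of Liang et al. extends from full independence down to order $\frac2{27\pi^2}\log^3n$, and asymptotically no further. Theorem 6 gives a precise sense in which corpus-level estimation tolerates dependence better than detection does.

**Limitations.** Our results are asymptotic in $k$, and the constants $C,k_0$ are not optimized. They give no numerical certificate for a real corpus, and we do not claim that natural text is $k$-wise independent. We do not treat errors or drift in the frequency tables. The extremal documents contain about $k^2$ vocabulary words, so short sentences may admit better bounds. Finally, the lower bounds on bias concern the MLE. Matching the mean of $\ell$ gives a consistent estimator under arbitrary dependence, although that estimator is in general inefficient in the product model.

## Appendix A: Stability of the Posterior

In Appendices A and B, $k$ exceeds a sufficiently large absolute constant. Fix $C_1=8e^{28}$, $C_0=e^2C_1$ and $c_0=10^{-4}/C_0$. Let $N$ be an integer with

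$$1\le N\le c_0k/\log^2k,$$

and set

$$m=\lfloor k/2\rfloor-1,\qquad k_N=2(\sqrt m-\sqrt{2N})^2=k-O(\sqrt{kN}).$$

In this appendix, norms and variances are taken under $P_0$, and $\mu$ denotes either $P$ or $P_0$. By the definition of $h_t$,

$$\mathbb E_{P_0}(e^{\ell_t/2}-1)=-h_t,\qquad \mathbb E_{P_0}(e^{\ell_t/2}-1)^2=2h_t. \tag{2}$$

### A.1 Tails and Truncation

A word that the AI almost never uses can make $\operatorname{Var}\ell$ arbitrarily large. We therefore work with $S=\sum_tS_t$, where $S_t=\max(\ell_t,-k)$.

**Lemma A.1.** *Let $|b|\le N$, and let $\psi$ satisfy $0\le\psi(u)\le\min(1,e^u)$.*

*(a) If $h>C_0N$, then $\mathbb E_\mu\psi(\ell+b)\le2e^{-2N}$.*

*(b) If $h\le C_0N$, then $\mathbb E_\mu|\psi(S+b)-\psi(\ell+b)|\le8he^{-2N}$.*

*Proof.* Let $Z_t=\max(\ell_t,-2)$. Since $Z_t\le2(e^{\ell_t/2}-1)$, we have $\mathbb E_{P_0}Z_t\le-2h_t$. The identity $(e^{z/2}-1)^2=4e^{z/2}\sinh^2(z/4)$ gives

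$$z^2e^{|z|/2}\le4e^2(e^{z/2}-1)^2\qquad(z\ge-2).$$

Also $|e^{Z_t/2}-1|\le|e^{\ell_t/2}-1|$. For a set $A$ of words, let $Y_A=\sum_{t\in A}(Z_t-\mathbb E_{P_0}Z_t)$. For $|\lambda|\le\frac12$, the inequality $e^{\lambda z}\le1+\lambda z+\frac12\lambda^2z^2e^{|z|/2}$ and (2) yield

$$\mathbb E_{P_0}e^{\lambda Y_A}\le e^{30h\lambda^2}.$$

Put $H=\max(h,4N)$, and apply $y^{2N}\le(2N/(e\lambda))^{2N}e^{\lambda|y|}$ with $\lambda=\sqrt{N/H}$. This gives

$$\mathbb E_\mu Y_A^{2N}\le(C_1NH)^N \tag{3}$$

for $\mu=P_0$. It holds for $\mu=P$ because $Y_A^{2N}$ has degree at most $k$.

(a) We have $\ell\le Y_{[d]}-2h$, so (3) gives $\mu(\ell>-h)\le(C_1N/h)^N\le e^{-2N}$. When $\ell\le-h$, we have $\psi(\ell+b)\le e^{N-h}\le e^{-2N}$.

(b) By (2), $\mu(\ell_t<-k)\le4h_t$, so $\mu(S\ne\ell)\le4h$. If $\ell_t<-k$, then $S\le-k+Y_{[d]\setminus t}$. The function $\mathbf 1\{\ell_t<-k\}(2Y_{[d]\setminus t}/k)^{2N}$ has degree at most $2N+1\le k$, and its two factors are independent under $P_0$. Using (3) and $2C_0N\le k$, we get

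$$\mu(S\ne\ell,\ S>-k/2)\le\sum_t4h_t\left(\frac{4C_1C_0N^2}{k^2}\right)^N\le4he^{-2N}.$$

On the rest of $\{S\ne\ell\}$ we have $\ell\le S\le-k/2$, so both values of $\psi$ lie in $[0,e^{-2N}]$. ∎

### A.2 Resolvents

The next lemma turns an approximation under $P_0$ into a statement about $P$. Its bound is quadratic in the approximation error, which is needed for the sharp constant.

**Lemma A.2.** *Let $z\in\mathbb C$ have imaginary part $y>0$. Let $g$ be a complex polynomial on $\{0,1\}^d$ of degree at most $m$, and put $R=1-(S-z)g$. Then*

$$\left|\mathbb E_P\frac1{S-z}-\mathbb E_{P_0}\frac1{S-z}\right|\le\frac{2\|R\|^2}y .$$

*Proof.* We have

$$\frac1{S-z}=g(1+R)+\frac{R^2}{S-z}.$$

The first term has degree at most $2m+1$, so its two means agree. The second has modulus at most $|R|^2/y$, and $|R|^2$ has degree at most $2m+2\le k$. ∎

Let $\chi_t=(x_t-p_t)/\sqrt{p_t(1-p_t)}$, where $x_t$ is the indicator of word $t$. The products $\chi_A=\prod_{t\in A}\chi_t$ form an orthonormal basis of $L^2(P_0)$. Write $f^{=j}$ and $f^{\ge j}$ for the parts of $f$ with $|A|=j$ and $|A|\ge j$. Let $\Pi$ be the projection onto $|A|\le m$, and define

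$$\Omega=\frac{\sqrt m-\sqrt{2N}}{\sqrt{8h}}-1=\frac14\sqrt{\frac{k_N}h}-1 .$$

**Lemma A.3.** *(a) If $|\tau|\le\Omega$, then $\|(e^{i\tau S})^{\ge m}\|\le e^{-N}$.*

*(b) For every $f$, $\|\Pi(Sf)-S\,\Pi f\|^2\le Ck^3h\,\|f^{\ge m}\|^2$.*

*Proof.* We use the elementary inequalities

$$|e^{u/2}-1|\ge\frac{|u|}{2+\max(-u,0)},\qquad |e^{S_t/2}-1|\le|e^{\ell_t/2}-1|. \tag{4}$$

(a) We have

$$|e^{i\tau u}-1|\le\min(|\tau u|,2)\le\frac{2(|\tau|+1)|u|}{2+|u|}.$$

By (2) and (4), the variances $V_t=\operatorname{Var}(e^{i\tau S_t})$ satisfy

$$\sum_tV_t\le8h(|\tau|+1)^2\le V:=(\sqrt m-\sqrt{2N})^2 .$$

Each factor $e^{i\tau S_t}$ has norm one. So the squared modulus of the $\chi_A$-coefficient of $e^{i\tau S}$ is $\prod_{t\in A}V_t\prod_{t\notin A}(1-V_t)$. Thus $\|(e^{i\tau S})^{\ge m}\|^2$ is the probability that independent Bernoulli$(V_t)$ variables sum to at least $m$. With $s=\sqrt{m/V}$, Chernoff's bound and $\log s\ge1-1/s$ show that this is at most

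$$e^{V(s-1)-m\log s}\le e^{-(\sqrt m-\sqrt V)^2}=e^{-2N}.$$

(b) Write $S=\mathbb E_{P_0}S+\sum_ts_t\chi_t$. By (2) and (4), $\sum_ts_t^2\le2(k+2)^2h$. Multiplication by $S$ raises the level $|A|$ by at most one. Being self-adjoint, it also lowers the level by at most one. Therefore

$$\Pi(Sf)-S\,\Pi f=(Sf^{=m+1})^{=m}-(Sf^{=m})^{=m+1}.$$

If $f$ has coefficients $f_A$, Cauchy–Schwarz gives

$$\|(Sf^{=m})^{=m+1}\|^2=\sum_{|A|=m+1}\Big|\sum_{t\in A}s_tf_{A\setminus t}\Big|^2\le(m+1)\Big(\sum_ts_t^2\Big)\|f^{=m}\|^2 .$$

The map from level $m+1$ to level $m$ is the adjoint of this map, so it has the same norm. ∎

### A.3 From Resolvents to the Sigmoid

Suppose that $h\le C_0N$, and set $\omega=\Omega-2e(1+\log N)$. Our choice of $c_0$ gives $h\le k$ and $\sqrt{k/h}\ge100\log k$. Hence $\omega\ge\frac1{10}\sqrt{k/h}\ge1$. Since $e^{-w/4}\le w^{-2}$ for $w\ge100$, we obtain the first of the two bounds

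$$e^{-2\pi\omega}\le k^{-25}\,\underline h,\qquad e^{-2\pi\omega}\le k^C\exp\Big(-\frac\pi2\sqrt{k_N/h}\Big). \tag{5}$$

The second follows from the definition of $\omega$.

**Proposition A.4.** *If $h\le C_0N$ and $|b|\le N$, then*

$$|\mathbb E_P\phi(\ell+b)-\mathbb E_{P_0}\phi(\ell+b)|\le Ce^{-2\pi\omega}\,\mathbb E_{P_0}e^{-2|\ell+b|}+Ck^3he^{-2N}.$$

*Proof.* Fix $z=-b+iy$ with $y\ge\pi$. Let $X=\omega+X_1+\dots+X_N$, where the auxiliary variables $X_j$ are independent and uniform on $[0,2e/j]$. Then $\omega\le X\le\Omega$. For real $s$, define

$$F(s)=\mathbb E_X\,e^{-iX(s-z)} .$$

The factor contributed by $X_j$ has modulus at most $\min\{1,\,j/(e|s+b|)\}$. This is at most $1/e$ whenever $j\le|s+b|$. Consequently,

$$|F(s)|^2\le e^{-2\omega y}\big(e^2e^{-2|s+b|}+e^{-2N}\big). \tag{6}$$

Now let

$$G=\frac{1-F(S)}{S-z}=i\int_0^\Omega\Pr(X>\tau)\,e^{-i\tau(S-z)}\,d\tau .$$

Lemma A.3(a) gives $\|G^{\ge m}\|\le e^{-N}\int_0^\infty e^{-\tau y}d\tau=e^{-N}/y$. Take $g=\Pi G$ in Lemma A.2. Its residual is

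$$R=1-(S-z)\Pi G=\Pi F(S)+\big(\Pi(SG)-S\,\Pi G\big).$$

By (6) and Lemma A.3(b),

$$\|R\|^2\le Ce^{-2\omega y}\big(\mathbb E_{P_0}e^{-2|S+b|}+e^{-2N}\big)+Ck^3he^{-2N}y^{-2}.$$

The partial fraction expansion of the hyperbolic tangent gives

$$\phi(u)=\frac12+2\sum_{j\ge0}\operatorname{Re}\frac1{u-i(2j+1)\pi} .$$

The sample space is finite, so we may take expectations term by term. Apply Lemma A.2 with $y=(2j+1)\pi$ and sum over $j$, using $\omega\ge1$:

$$|\mathbb E_P\phi(S+b)-\mathbb E_{P_0}\phi(S+b)|\le Ce^{-2\pi\omega}\big(\mathbb E_{P_0}e^{-2|S+b|}+e^{-2N}\big)+Ck^3he^{-2N}.$$

Finally, replace $S$ by $\ell$ using Lemma A.1(b), with $\psi=\phi$ and with $\psi(u)=e^{-2|u|}$. The extra terms are absorbed into the last one because $e^{-2\pi\omega}\le\underline h$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Comparing the Perturbation with the Signal

Recall that $v=a(1-a)$, and put $J(a)=\mathbb E_{Q_0}r_a-\mathbb E_{P_0}r_a$. From $r_a-a=v(Q_0-P_0)/M_a$ we get

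$$J(a)=v\sum_x\frac{(Q_0-P_0)^2}{M_a},\qquad \mathbb E_{M_\alpha}r_a-a=(\alpha-a)J(a),\qquad \operatorname{Var}_{M_a}r_a=vJ(a). \tag{7}$$

**Lemma B.1.** *For $a\in(0,1)$,*

$$J(a)\ge v\underline h,\qquad \mathbb E_{M_a}e^{-2|\ell+b|}\le64\min(v,\rho)\,J(a)/\underline h .$$

*Proof.* Since $M_a\le(\sqrt{P_0}+\sqrt{Q_0})^2$, (7) gives $J\ge2v(1-\rho)\ge v\underline h$.

Next, $e^{-|u|}\le4\phi(u)(1-\phi(u))$. It therefore suffices to show that $T=\mathbb E_{M_a}r_a^2(1-r_a)^2$ is at most $4\min(v,\rho)J/\underline h$. From $r_a(1-r_a)\le v+|r_a-a|$ we get

$$T\le2v^2+2vJ\le4vJ/\underline h .$$

This settles the case $v\le\rho$. For the other case, (7) and $M_a\ge2\sqrt{vP_0Q_0}$ give

$$T\le\mathbb E_{M_a}r_a(1-r_a)=v(1-J)=\sum_x\frac{vP_0Q_0}{M_a}\le\frac{\sqrt v\,\rho}2\le\frac\rho4 .$$

If $v>\rho$, this forces $J\ge\frac34$, and then $T\le\rho J$. ∎

Define the perturbation

$$D(a)=(1-a)\,|\mathbb E_Pr_a-\mathbb E_{P_0}r_a|+a\,|\mathbb E_Qr_a-\mathbb E_{Q_0}r_a| .$$

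**Proposition B.2.** *For every $k$-wise instance and every $a$ with $|b|\le N$,*

$$\frac{D(a)}{J(a)}\le\min\left\{\frac v4,\ \frac{k^Ce^{-\Lambda_{k_N}(h)}}{\underline h}\right\}+\frac{k^5e^{-2N}}v .$$

*Proof.* Exchanging the sources preserves $h$ and replaces $\ell$ by $-\ell$. Since $1-r_a=\phi(-\ell-b)$, the results of Appendix A also apply to $Q$.

If $h>C_0N$, Lemma A.1(a) gives $D(a)\le2e^{-2N}$, while $J(a)\ge v$. If $h\le C_0N$, Proposition A.4 and Lemma B.1 give

$$\frac{D(a)}{J(a)}\le\frac{Ce^{-2\pi\omega}\min(v,e^{-h})}{\underline h}+\frac{Ck^3he^{-2N}}{v\underline h}.$$

Now apply (5) and $h/\underline h\le k$. ∎

### B.2 From the Perturbation to the Estimate

**Lemma B.3.** *Let $0<u\le1$, and suppose that $D(a)\le uJ(a)/8$ for all $a\in[u/2,1-u/2]$. Then for every $\alpha\in[0,1]$,*

$$\Pr(|\hat\alpha_n-\alpha|\ge u)\le2e^{-nu^2\underline h/8}.$$

*In particular, $|\bar\alpha-\alpha|\le u$.*

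*Proof.* Let $a'$ be $\alpha+u$ or $\alpha-u$. If $a'\notin[0,1]$, a deviation on that side is impossible. Otherwise put $a=(\alpha+a')/2$. Then $a\in[u/2,1-u/2]$, $\alpha\le2a$ and $1-\alpha\le2(1-a)$. By (1) and (7),

$$|vL'(a)-(\alpha-a)J(a)|\le2D(a)\le uJ(a)/4 .$$

Since $a'-a=a-\alpha$ has absolute value $u/2$,

$$\mathbb E\frac{M_{a'}}{M_a}=1+(a'-a)L'(a)\le1-\frac{u^2J(a)}{8v}\le1-\frac{u^2\underline h}8 .$$

If $\hat\alpha_n$ lies at or beyond $a'$, concavity of the log-likelihood implies $\prod_iM_{a'}(x_i)/M_a(x_i)\ge1$. By Markov's inequality, this has probability at most $e^{-nu^2\underline h/8}$. Add the two sides. ∎

On the interval in Lemma B.3 we have $v\ge u/4$ and $|b|\le\log(2/u)$. By Proposition B.2, the hypothesis of the lemma therefore holds whenever

$$\log(2/u)\le N,\qquad u^2\ge64k^5e^{-2N},\qquad u\ge16k^Ce^{-\Lambda_{k_N}(h)}/\underline h . \tag{8}$$

**Proof of Theorem 1.** Take $N=\lceil3k^{1/3}\rceil$, so that $k_N^{1/3}=k^{1/3}-O(1)$. If $h\ge1$, then $\Lambda_{k_N}(h)\ge\gamma k^{1/3}-O(1)$. If $h<1$, then

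$$e^{-\Lambda_{k_N}(h)}/h\le e^{-\sqrt{k/h}}/h\le e^{-\sqrt k}.$$

So the third condition in (8) holds for all $u\ge k^{C'}e^{-\gamma k^{1/3}}$, with a suitable absolute $C'$. The first two conditions also hold for these $u$, because $\gamma<3$. Apply Lemma B.3 with $u$ equal to the maximum in the theorem. If that maximum exceeds one, there is nothing to prove. ∎

**Upper bound in Theorem 4.** Take $N=\lfloor c_0k/\log^2k\rfloor$, so that $k_N=(1-o(1))k$. Uniformly in the stated range of $h$,

$$\Lambda_{k_N}(h)=(1-o(1))\Lambda_k(h),\qquad \Lambda_k(h)=o(N),\qquad \log k=o(\Lambda_k(h)).$$

Hence $u=16k^Ce^{-\Lambda_{k_N}(h)}$ satisfies (8) and equals $e^{-(1-o(1))\Lambda_k(h)}$. Apply Lemma B.3. ∎

**Upper bound in Theorem 5.** Take the same $N$, and let $\alpha=0$ and $a=e^{-N/2}$. By (1), (7) and Proposition B.2,

$$vL'(a)\le-aJ(a)+\frac{D(a)}{1-a}\le J(a)\left(-a+\frac a4+4k^5a^3\right)<0 .$$

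Thus $\bar\alpha<e^{-N/2}$. ∎

## Appendix C: Constructions for the Lower Bounds

### C.1 An Oscillation That No $k$ Words Reveal

Let $d=2k^2$, $\epsilon_t=2x_t-1$ and $W=\sum_t\epsilon_t$. Define $\theta\in(0,\pi/2)$ by

$$\sqrt d\tan\theta=w_*:=\sqrt{2k}\cosh(2k^{-1/6}).$$

Then $\theta=O(k^{-1/2})$ and $\theta\sqrt d=\sqrt{2k}\,(1+O(k^{-1/3}))$.

**Lemma C.1.** *Let $k$ be sufficiently large. Let $\nu$ be the product distribution with $\mathbb E_\nu\epsilon_t=\eta$ for all $t$, where $\eta^2\le1/k$. For every real $\vartheta$, there is a real function $f$ with*

$$\max_x|f-\cos(\theta W+\vartheta)|\le e^{-5\sqrt k}$$

*and $\mathbb E_\nu[fg]=0$ for all $g$ of degree at most $k$. In particular, $(1+f/4)\nu$ is a distribution between $\frac12\nu$ and $\frac32\nu$ that agrees with $\nu$ on every set of $k$ coordinates.*

*Proof.* For $|\tau|<\pi/2$, put $w=\sqrt d\tan\tau$. If $|A|=j\le k$, then

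$$\mathbb E_\nu\Big[e^{i\tau W}\prod_{t\in A}\epsilon_t\Big]=(\cos\tau)^d\Big(\eta+\frac{iw}{\sqrt d}\Big)^j\Big(1+\frac{i\eta w}{\sqrt d}\Big)^{d-j}.$$

So for each $g$ of degree at most $k$, there is a univariate polynomial $T$ of degree at most $k$ such that

$$\mathbb E_\nu[ge^{i\tau W}]=K(w)T(w),\qquad K(w)=\Big(1+\frac{w^2}d\Big)^{-d/2}\Big(1+\frac{i\eta w}{\sqrt d}\Big)^{d-k}.$$

The inequalities $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$ give

$$1\le|K(w)|\,e^{w^2/2}\le\exp\Big(\frac{w^4}{4d}+\frac{\eta^2w^2}2\Big). \tag{9}$$

Hence $|T(w)|e^{-w^2/2}\le\mathbb E_\nu|g|$ for all real $w$.

The function

$$H(\zeta)=\zeta^k\,T\Big(\sqrt{k/2}\,(\zeta+\zeta^{-1})\Big)\,e^{-k(1+\zeta^2)/2}$$

is entire. At $\zeta=e^{i\varphi}$, its modulus is $|T(w)|e^{-w^2/2}$ with $w=\sqrt{2k}\cos\varphi$. Apply the maximum principle at $\zeta=e^{-s}$, where $s=2k^{-1/6}$. Since $w_*^2/2=\frac k2(1+\cosh2s)$, we get

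$$|T(w_*)|e^{-w_*^2/2}\le e^{ks-\frac k2\sinh2s}\,\mathbb E_\nu|g|\le e^{-\frac23ks^3}\,\mathbb E_\nu|g|=e^{-\frac{16}3\sqrt k}\,\mathbb E_\nu|g| .$$

For large $k$ we have $w_*^2\le3k$, so the right side of (9) at $w_*$ is at most $e^3$. Thus every real $g$ of degree at most $k$ satisfies

$$|\mathbb E_\nu[g\cos(\theta W+\vartheta)]|\le e^{-5\sqrt k}\,\mathbb E_\nu|g| .$$

By the Hahn–Banach theorem, this functional extends to $L^1(\nu)$ with the same bound. The extension has the form $g\mapsto\mathbb E_\nu[gf_0]$ with $\max|f_0|\le e^{-5\sqrt k}$. Take $f=\cos(\theta W+\vartheta)-f_0$. ∎

### C.2 The Response of the Estimator

Given $1\le h\le k/\log^3k$, choose $\beta>0$ with $d(1-\operatorname{sech}(\beta/2))=h$. Set $q_t=1-p_t=\phi(\beta)$ for all $t$. These frequencies have separation $h$. With $U$ the uniform distribution on the cube,

$$\ell=\beta W,\qquad P_0=\rho e^{-\ell/2}U,\qquad Q_0=\rho e^{\ell/2}U .$$

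All asymptotics below are uniform in $h$. We have $\beta^2=O(h/d)=o(1/k)$. The means of $\epsilon_t$ under $P_0$ and $Q_0$ are $\mp\tanh(\beta/2)$, so Lemma C.1 applies to both. Put $\sigma=\beta\sqrt d$ and $\xi=\theta/\beta$, so that $\theta W=\xi\ell$. Then

$$\sigma^2=8h\,(1+O(\beta^2)),\qquad \rho=(1-h/d)^d=e^{-h+o(1)},\qquad \xi=\tfrac12\sqrt{k/h}\,\big(1+O(k^{-1/3})\big). \tag{10}$$

In particular, $\xi\to\infty$. For large $k$ we also have $1\le\sigma\le\sqrt k$ and $\pi\xi\le2\sqrt k$.

**Lemma C.2.** *Fix $\alpha\in(0,1)$. For all sufficiently large $k$,*

$$|\mathbb E_{P_0}[r_\alpha e^{i\theta W}]|\ge c_\alpha\,\rho\,e^{-\pi\xi}/\sigma .$$

*Proof.* Let $b=\log\frac\alpha{1-\alpha}$. We use

$$\phi(u)=\tfrac12e^{u/2}\operatorname{sech}(u/2),\qquad \operatorname{sech}(u/2)=\int_{\mathbb R}\operatorname{sech}(\pi\tau)e^{-i\tau u}d\tau,\qquad \mathbb E_Ue^{is\ell}=\cos^d(\beta s).$$

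They give

$$\mathbb E_{P_0}[r_\alpha e^{i\xi(\ell+b)}]=\frac{\rho e^{b/2}}2\int_{\mathbb R}\operatorname{sech}(\pi(\xi-s))\,e^{isb}\cos^d(\beta s)\,ds .$$

Let $I$ be $\sigma e^{\pi\xi}$ times the integral. It suffices to bound $|I|$ below.

Since $\operatorname{sech}(\pi(\xi-s))\le2e^{\pi\xi-\pi|s|}$, the range $|s|>1/\beta$ contributes at most $2\sigma e^{-\pi(1-2\theta)/\beta}=o(1)$ to $I$. On the remaining range, substitute $s=y/\sigma$:

$$I=\int_{|y|\le\sqrt d}\frac{2e^{(\pi+ib)y/\sigma}}{1+e^{-2\pi(\xi-y/\sigma)}}\cos^d\Big(\frac y{\sqrt d}\Big)\,dy+o(1).$$

The integrand has modulus at most $2e^{\pi|y|-y^2/2}$. For each fixed $y$, it differs from $2e^{(\pi+ib)y/\sigma-y^2/2}$ by $o(1)$, uniformly in $h$. Dominated convergence yields

$$I=2\sqrt{2\pi}\,\exp\Big(\frac{(\pi+ib)^2}{2\sigma^2}\Big)+o(1).$$

Hence $|I|\ge2\sqrt{2\pi}\,e^{-b^2/2}-o(1)$. ∎

**Proof of Theorem 2 and of the lower bound in Theorem 4.** Choose $\vartheta$ so that $\mathbb E_{P_0}[r_\alpha\cos(\theta W+\vartheta)]$ equals the modulus in Lemma C.2. Take $f$ from Lemma C.1 with $\nu=P_0$, and set

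$$P=(1+f/4)P_0,\qquad Q=Q_0 .$$

Since $\phi(u)\le\frac12e^{u/2}$, we have $\mathbb E_{P_0}r_\alpha\le\frac12e^{b/2}\rho$. Together with $\mathbb E_{M_\alpha}r_\alpha=\alpha$, this gives

$$\mathbb E\,r_\alpha-\alpha=\frac{1-\alpha}4\,\mathbb E_{P_0}[fr_\alpha]\ge\frac{(1-\alpha)\rho}4\left(\frac{c_\alpha e^{-\pi\xi}}\sigma-\frac{e^{b/2}e^{-5\sqrt k}}2\right).$$

The subtracted term is negligible because $\pi\xi\le2\sqrt k$ and $\sigma\le\sqrt k$. After decreasing $c_\alpha$, (10) shows that $\mathbb E\,r_\alpha-\alpha\ge2\varepsilon$ for every

$$0<\varepsilon\le c_\alpha h^{-1/2}e^{-h-\pi\xi}. \tag{11}$$

Put $a=\alpha+\varepsilon$, which is less than one. The posterior increases with the prior, so $\mathbb E\,r_a-a\ge\varepsilon$. By (1), $L'(a)>0$, and hence $\bar\alpha>\alpha+\varepsilon$.

By Hoeffding's inequality, $\frac1n\sum_ir_a(x_i)>a$ with probability at least $1-e^{-2n\varepsilon^2}$. On that event the empirical log-likelihood has positive derivative at $a$, so $\hat\alpha_n>\alpha+\varepsilon$.

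By (10), the right side of (11) is $e^{-(1+o(1))\Lambda_k(h)}$. This completes Theorem 4. At $h=h_*$, (10) gives $h+\pi\xi=\gamma k^{1/3}+O(1)$, and $h^{-1/2}$ has order $k^{-1/6}$. This proves Theorem 2. ∎

### C.3 Detection and False Alarms

**Proof of Theorem 6.** Use the frequencies of §C.2 with $h=1$. Apply Lemma C.1 with $\vartheta=0$ to $P_0$ and to $Q_0$, and call the resulting distributions $P$ and $Q$. Pointwise,

$$\min(P,Q)\ge\min(P_0,Q_0)\Big(1+\tfrac14\cos(\xi\ell)-e^{-5\sqrt k}\Big).$$

We have $\min(P_0,Q_0)=\rho e^{-|\ell|/2}U$ and $e^{-|u|/2}=\int_{\mathbb R}\frac{2e^{-i\tau u}}{\pi(1+4\tau^2)}d\tau$. Therefore

$$\sum_x\min(P_0,Q_0)\cos(\xi\ell)=\rho\int_{\mathbb R}\frac{2\cos^d(\beta(\xi-\tau))}{\pi(1+4\tau^2)}\,d\tau .$$

The integrand is nonnegative because $d$ is even. On $|\tau-\xi|\le1/\sigma$, we have $\cos^d(\beta(\xi-\tau))\ge(1-\frac1{2d})^d\ge\frac12$. By (10), $\rho$ and $\sigma$ are of constant order and $\xi^2=O(k)$. So the sum is at least $c/k$, which dominates the correction $e^{-5\sqrt k}$. ∎

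**Lower bound in Theorem 5.** Now take $d=k+1$, $p_t=\frac12$ and $Q=Q_0$. Let $P$ be the standard parity example, uniform on the strings with an even number of zeros. Any $k$ coordinates are independent and uniform under $P$.

Put $a=2^{-d}$, so that the all-ones string has probability $2a$ under $P$. As all $q_t\to1$, the posterior $r_a$ tends to $1/(2-a)$ on that string and to zero elsewhere. Thus

$$\mathbb E_Pr_a\to\frac{2a}{2-a}>a .$$

For $q_t$ close enough to one and $\alpha=0$, (1) gives $L'(a)>0$. Hence $\bar\alpha>2^{-k-1}$. ∎
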